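# Evolving Biases Make Almost Every Frustrated, Amplifying Recurrent Neural Network Super-Turing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Evolving recurrent neural networks decide P/poly in polynomial time, but the networks used to prove this are hand-built Turing machines to which the evolution supplies advice. We determine what evolution achieves in a network that nobody has designed. The synaptic weights of a tanh network are given and frozen, and only its biases evolve, within a bounded range and independently of the input. Input bits are presented at spaced times. Outside an explicit null set of weights, the network decides exactly P/poly in polynomial time, and every language in exponential time, if and only if two conditions hold: it contains two parallel paths of opposite signs, and a joint spectral radius of its weights exceeds one. Otherwise it cannot compare two strings, however long it runs. Two neurons can suffice. Large Gaussian random networks satisfy both conditions with high probability, even slightly below the edge of chaos.**

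## I. Introduction

The wiring of a biological network is not tailored to any one computation, while the background input to its neurons changes all the time. Cabessa and Siegelmann [1] proved that recurrent networks with evolving weights are super-Turing, and took this as evidence that evolution is a source of computational power. In their construction, however, a carefully designed static network does the computing, and an evolving bias feeds it advice. The later refinements [2], [3] also use designed networks, as do the classical universality theorems [4], [5], [6]. This leaves open whether evolution can replace design.

Here we answer this question for almost every weight matrix. The weights and the number of neurons are fixed in advance, no read-out is trained, and only the biases evolve. There are two evident obstructions to computation: the network may be monotone, or it may be unable to amplify small differences. We prove that there are no others.

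More precisely, a network that avoids both obstructions evaluates every Boolean circuit with polynomial overhead. It therefore has the full power found in [1]. We prove this for tanh, and for the saturated-linear activation when the weights have absolute value less than one. For large Gaussian networks, the transition occurs strictly below the classical threshold of chaos [7].

The closest earlier results concern approximation. Random networks with learned static biases are universal approximators, with a width that depends on the target and the accuracy [8]. Generic controlled differential equations interpolate finite data sets [9], and prompted random transformers are universal approximators [10]. Untrained language models can compute universally when a growing string serves as external memory [11]. These results do not bound the running time of a fixed network by the circuit size of its task.

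Our proof borrows two ideas. Extracting one-dimensional maps from tangencies, and obtaining higher tangencies from quadratic ones, comes from Gonchenko, Shilnikov and Turaev [12], [13], whose results are qualitative. The model for making a generic system *efficiently* universal is quantum computation [14], through the Solovay–Kitaev theorem [15] and its inverse-free form [16]. Lemma 6 is an analogue of that theorem for analytic maps of one real variable, proved by a different method.

## II. Evolving Recurrent Neural Networks

An evolving network in the sense of [1] has $N$ neurons and dynamics
$$x(t+1)=\sigma\big(A(t)x(t)+B(t)u(t)+c(t)\big).$$
Here $u(t)$ is the input, $\sigma$ is the saturated-linear function applied to each coordinate, and the weights are bounded and independent of the input.

**Theorem 1** ([1]): Every language is decided in exponential time by some evolving network. The languages decided in polynomial time by evolving networks form the class **P/poly**.

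We use two standard facts [17]. The class **P/poly** consists of the languages with Boolean circuits of polynomial size, and every language has circuits of size $2^{O(n)}$.

## III. Evolving Networks with Frozen Synapses

A *frozen network* $\mathcal N$ consists of a real $N\times N$ matrix $A=(a_{ij})$, an input neuron $\iota$ with input weight $b\ne0$, and an output neuron $o$. Its dynamics is
$$x(t+1)=\sigma\big(Ax(t)+b\,u(t)\,e_\iota+c(t)\big),\qquad x(0)=0.\tag{1}$$
Unless stated otherwise, $\sigma=\tanh$.

An *evolution* is a bounded sequence $c(t)\in\mathbb R^N$. A *timetable* assigns to each length $n$ times $t_{n,1}<\dots<t_{n,n}<T(n)$. A word $w\in\{0,1\}^n$ is presented by setting $u(t_{n,j})=w_j$, and $u(t)=0$ at all other times.

We say that $\mathcal N$ *decides* $L\subseteq\{0,1\}^+$ in time $T$ if there are an evolution, a timetable and a constant $\delta>0$ such that
$$x_o(T(|w|))\ge\delta\ \text{ for } w\in L,\qquad x_o(T(|w|))\le-\delta\ \text{ for } w\notin L.$$
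One evolution serves all words of all lengths. The protocol differs from that of [1], where the bits arrive consecutively from time zero and the output is exactly binary.

A *gain product* is a matrix $\Delta_kA\cdots\Delta_1A$, where the $\Delta_t$ are diagonal with entries in $[0,1]$. We call $A$:

- *nondegenerate* if all its entries and all its $2\times2$ minors are nonzero;
- *amplifying* if its gain products form an unbounded set;
- *frustrated* if it has a *diamond*, meaning neurons $i,j,k,k'$ such that $a_{jk}a_{ki}$ and $a_{jk'}a_{k'i}$ have opposite signs. The diamond *starts* at $i$ and *ends* at $j$. Only $k$ and $k'$ need be distinct.

Almost every matrix is nondegenerate. The excitatory–inhibitory pair
$$A=\begin{pmatrix}2&-3/2\\1&-1\end{pmatrix}$$
has all three properties. Every step of this network shrinks areas by at least a half, so it cannot amplify two quantities at once. For this reason our construction uses a single real register.

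**Lemma 1:** Suppose that $A$ has no zero entry.

(a) If $A$ is amplifying, then for every $j$ some gain product with gains in $\{0,1\}$ vanishes outside row $j$ and has $(j,j)$ entry greater than $2$.

(b) If $A$ is frustrated, then some neuron is both the end of a diamond and the start of a diamond.

*Proof:* (a) The entries of a gain product are affine in each gain. Hence some product $M$ with gains in $\{0,1\}$ has an arbitrarily large entry $|M_{qp}|$. Let $P_i$ be the projection onto coordinate $i$. Then $(P_jA)(P_qM)(P_pA)$ is a gain product with $(j,j)$ entry $a_{jq}M_{qp}a_{pj}$. Take its square.

(b) Call two vectors similar if their sign patterns are equal or opposite. There is a diamond from $i$ to $j$ exactly when column $i$ and row $j$ are not similar. Take such a pair. If no diamond starts at $j$, then all rows are similar to column $j$. Row $i$ is then similar to row $j$, so there is a diamond from $i$ to $i$. □

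By (a), such a matrix is amplifying exactly when the joint spectral radius of the matrices $\Delta A$ exceeds one.

For the rest of this section, and in Sections IV-B to IV-D, $A$ is nondegenerate, frustrated and amplifying. Constants may depend on $\mathcal N$.

Write the state as $\bar x+\xi$, where the *reference point* $\bar x$ does not depend on the word being read. Call $\xi$ the *deviation*. If $u=0$, the bias $z-A\bar x$ produces the reference point $\sigma(z)$ and the deviation
$$F_z(\xi)=\sigma(z+A\xi)-\sigma(z).$$
A *block* is a finite composition of maps $F_z$. In a *reading block*, one step has the extra term $bue_\iota$ inside the first $\sigma$.

As $z_i\to+\infty$, coordinate $i$ of $F_z$ tends to zero with all derivatives, uniformly on real compact sets. An *ideal block* allows $z_i=\infty$. Neuron $i$ is then *silent* at that step, and otherwise it is *active*. Ideal blocks are thus smooth limits of blocks.

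We have $F_z'(0)=\operatorname{diag}(\sigma'(z))A$. By Lemma 1(a), there is a block $E$ such that $E'(0)$ has a simple real eigenvalue $\mu>2$ and all its other eigenvalues have modulus less than one. Let $r$ and $\ell$ be right and left eigenvectors for $\mu$ with $\ell r=1$, and put $\Lambda=E'(0)/\mu$. In a suitable norm on $\mathbb C^N$,
$$\|\Lambda\|=1,\qquad \|\Lambda^m-r\ell\|\le\mu^{-m}.$$
For $0<a\le\mu$, multiplying the gains of the last step of $E$ by $a/\mu$ gives a block $E_a$ with $E_a'(0)=a\Lambda$. Put $K=E_{1/\mu}$.

The next lemma is the classical construction of Poincaré and Koenigs, with the rate that we need.

**Lemma 2:** There are an open complex ball $U$ about $0$, a number $\theta<1$, and analytic maps $\gamma,\psi$, real on real arguments, such that uniformly for $\eta,\xi\in U$,
$$E^m(\mu^{-m}\eta)=\gamma(\ell\eta)+O(\theta^m),\qquad \mu^mK^m(\xi)=\psi(\xi)\,r+O(\theta^m).$$
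Moreover $\gamma(0)=0$, $\gamma'(0)=r$, $\psi(0)=0$ and $\psi'(0)=\ell$.

*Proof:* Near zero, $\|E'(\xi)\|\le\mu(1+O(|\xi|))$. If $U$ is small, induction on $j\le m$ gives $|E^j(\mu^{-m}\eta)|\le2\mu^{j-m}|\eta|$ on $2U$, because the product of the factors $1+O(\mu^{j-m}|\eta|)$ is at most $2$. The same product shows that $\Gamma_m(\eta)=E^m(\mu^{-m}\eta)$ is 2-Lipschitz on $2U$.

Since $E(\xi)=\mu\Lambda\xi+O(|\xi|^2)$, we obtain
$$\Gamma_{m+1}(\eta)=\Gamma_m(\Lambda\eta)+O(\mu^{-m})\qquad(\eta\in U).$$
Hence $\Gamma_m(sr)$ converges to a limit $\gamma(s)$, with error $O(\mu^{-m})$. Applying the relation $\lceil m/2\rceil$ times gives the first estimate, with $\theta=\mu^{-1/2}$.

Similarly $|K^m(\xi)|\le2\mu^{-m}|\xi|$, so $\Psi_m=\mu^mK^m$ satisfies $\Psi_{m+1}=\Lambda\Psi_m+O(\mu^{-m})$. Thus $\ell\Psi_m$ converges to a limit $\psi$ with error $O(\mu^{-m})$, and the component of $\Psi_m$ in $\ker\ell$ is $O(m\mu^{-m})$. The remaining claims follow from uniform convergence of analytic maps. □

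A block $H$, possibly ideal or reading, *induces* the scalar function $\phi_H=\psi\circ H\circ\gamma$. Its domain is the open set of real $s$ with $sr\in U$ and $H(\gamma(s))\in U$. For $s$ in a compact part of this domain and real $\eta$ near $sr$, Lemma 2 gives
$$\mu^m\,(K^m\circ H\circ E^m)(\mu^{-m}\eta)=\phi_H(\ell\eta)\,r+O(\theta^m).\tag{2}$$
So the network can apply an induced function with exponential accuracy in $O(m)$ steps.

## IV. The Computational Power of Evolving Networks with Frozen Synapses

We first establish the limitations. We then show that a frustrated, amplifying network executes programs on one real register, and that such programs evaluate circuits efficiently. The characterization follows at the end of the section.

### A. Limitations

A language has *bounded width* if, for all $j\le n$, the prefixes of length $j$ have only a bounded number of distinct sets of accepted completions to length $n$. Such a language is decided by a finite automaton whose transitions may depend on the position and on $n$. A language is *unate* if, at each length, membership is nondecreasing or nonincreasing in each bit.

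**Proposition 1:** Suppose that $A$ has no zero entry and that $\mathcal N$ decides $L$ in time $T$.

(a) If $T$ is polynomially bounded, then $L\in$ **P/poly**.

(b) If $A$ is not amplifying, then $L$ has bounded width.

(c) If $A$ is not frustrated, then $L$ is unate.

*Proof:* (a) This is the truncation argument of [1], [4]. Each step multiplies errors by at most a constant, so $O(T(n))$ bits of precision determine the output within $\delta/2$. The advice consists of the timetable and the truncated weights and biases.

(b) The function $\sigma$ is nondecreasing and 1-Lipschitz. So when two runs receive the same input, the difference of their states is multiplied at each step by some $\Delta A$. Let $C\ge1$ bound all gain products in the maximum norm, and partition $[-1,1]^N$ into finitely many cubes of side at most $\delta/C$. If two prefixes of length $j$ lead to the same cube at time $t_{n,j}+1$, then every common completion gives outputs at distance at most $\delta$, and hence the same answer.

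(c) Any two walks with the same length and endpoints are related by changing one interior neuron at a time. Without diamonds, their weight products have the same sign. Changing $w_j$ from $0$ to $1$ changes the output by
$$b\,(\Delta_kA\cdots\Delta_1A\Delta_0)_{o\iota},\qquad k=T(n)-t_{n,j}-1.$$
This is zero or has a sign determined by $k$. □

### B. From networks to programs

Recall the Schwarzian derivative $\mathcal Sf=f'''/f'-\tfrac32(f''/f')^2$. Both tanh and squaring have negative Schwarzian, and composition preserves this sign [18]. Their compositions therefore cannot undo the distortion that they create. Part (b) of the next lemma supplies the missing sign.

**Lemma 3:** There are blocks $H_1,H_2$ and a reading block $H_3^u$ such that:

(a) $\phi_{H_1}$ has a critical point $s_1$ with nonzero second derivative;

(b) $\phi_{H_2}$ has a noncritical point $s_2$ with positive Schwarzian;

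(c) the functions $\chi_u=\phi_{H_3^u}$, $u\in\{0,1\}$, satisfy $\chi_0(0)\ne\chi_1(0)$ and $\chi_u'(0)\ne0$.

*Proof:* These properties persist under small $C^3$ perturbations, so it suffices to find ideal blocks. We describe one by listing its active neurons at successive steps.

Choose $p,q$ with $(Ar)_p\ne0$ and $\ell_q\ne0$. The maps $s\mapsto(A\gamma(s))_p$ and $s\mapsto\psi(se_q)$ are local diffeomorphisms fixing zero. So is the transfer of a deviation from one lone active neuron to the next.

(a) A diamond turns a deviation $s$ at $i$ into the following input to $j$:
$$f(s)=\sum_{h\in\{k,k'\}}a_{jh}\big(\sigma(z_h+a_{hi}s)-\sigma(z_h)\big).$$
The two paths have opposite signs, so we can choose nonzero $z_k,z_{k'}$ with $f'(0)=0$. Replacing $z_k$ by $-z_k$ preserves $f'(0)$ and changes $f''(0)$. We may thus also arrange $f''(0)\neq0$, and we call the diamond *tuned*. The list $p,\ i,\ \{k,k'\},\ j,\ q$ gives (a).

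(b) By Lemma 1(b), we can place two tuned diamonds in succession:
$$p,\ i,\ \{k,k'\},\ j,\ \{l,l'\},\ i',\ q.$$
The induced function is $\kappa s^4+O(s^5)$ with $\kappa\ne0$.

At the middle step, also activate a neuron $j'\ne j$, with $e^{-2z_{j'}}=\varepsilon$ small. Its response to an input $y$ is analytic in $(y,\varepsilon)$ and equals $2\varepsilon(1-e^{-2y})+O(\varepsilon^2)$. So the new induced function $\phi_\varepsilon(s)$ is analytic in $(s,\varepsilon)$ and vanishes at $s=0$. Its coefficient of $\varepsilon s$ is $\kappa'=4\alpha\beta$. Here $\alpha$ is the derivative of the input of $j'$ with respect to $s$, and $\beta$ is the derivative of the final value with respect to the deviation of $j'$, both at $s=\varepsilon=0$.

The derivatives in $s$ of the deviations of $k,k'$ form a nonzero vector orthogonal to $(a_{jk},a_{jk'})$. By nondegeneracy it is not orthogonal to $(a_{j'k},a_{j'k'})$, so $\alpha\ne0$. Likewise, the gradient of the final value with respect to the inputs of $l,l'$ is nonzero and orthogonal to $(a_{lj},a_{l'j})$. It is not orthogonal to $(a_{lj'},a_{l'j'})$, so $\beta\ne0$.

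Consequently, as $\varepsilon\downarrow0$,
$$\varepsilon^{-4/3}\phi_\varepsilon(\varepsilon^{1/3}x)\longrightarrow P(x)=\kappa x^4+\kappa'x$$
with all derivatives on compact sets. Now $P'^2\,\mathcal SP=24\kappa\kappa'x-120\kappa^2x^4$, which is positive for small $x$ of the sign of $\kappa\kappa'$. A small fixed $\varepsilon$ gives (b).

(c) Use the list $p,\iota,q$, with the bit arriving at the second step. Take $z_q$ so large that both final deviations at $s=0$ lie in an interval on which $s\mapsto\psi(se_q)$ is a diffeomorphism. Since $b\ne0$ and $\sigma'>0$, the claims follow. □

Normalize $\phi_{H_2}$ to
$$h(x)=\frac{\phi_{H_2}(s_2+x)-\phi_{H_2}(s_2)}{\phi_{H_2}'(s_2)}=x+O(x^2),\qquad \mathcal Sh(0)>0.$$
Fix $s_0>0$ such that $h,\chi_0,\chi_1$ are defined on $[-2s_0,2s_0]$. A *program* is a finite list of instructions of the forms
$$x\leftarrow ax+c\quad(a\ne0),\qquad x\leftarrow x^2,\qquad x\leftarrow h(x),\qquad x\leftarrow\chi_u(x).$$
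The last instruction reads the next input bit $u$. The last two may be used only when $|x|\le s_0$. There is no branching.

A program has *size* at most $S$ on a set of runs if it has at most $S$ instructions and all the numbers $|a|$, $|a|^{-1}$, $|c|$, $|x|$ that occur are at most $2^S$. Completing the square turns any quadratic polynomial into a program.

**Lemma 4:** Let $f:\{0,1\}^n\to\{0,1\}$. Suppose that a program of size $S$ starts from $0$, reads $w$, and ends within $1/3$ of $f(w)$, for every $w$. Then, from any known state, $\mathcal N$ can compute $f$ in $S^{O(1)}$ steps. The output margin and the bound on the biases depend only on $\mathcal N$.

*Proof:* Each instruction is $2^{O(S)}$-Lipschitz on a neighborhood of fixed radius around its arguments. We may therefore execute each with error $2^{-C_1S^2}$, for a large constant $C_1$, at a negligible cost in the result.

We first remove squarings and negative multipliers. For $\lambda>0$, a fixed positive multiple of
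$$\lambda^{-2}\big(\phi_{H_1}(s_1+\lambda x)-\phi_{H_1}(s_1)\big)$$
equals $\varsigma x^2+O(\lambda|x|^3)$, with a fixed sign $\varsigma$. Negation follows from
$$\frac{\varsigma(x-\varsigma M)^2}{2M}-\frac{\varsigma M}2=-x+\frac{\varsigma x^2}{2M}.$$
Take $M=2^{O(S^2)}$ large enough and $\lambda=M^{-3}$, and split positive multipliers into factors in $[1/2,2]$. We obtain a list of size $S'=S^{O(1)}$. It uses only translations, such multiplications, and the induced functions of Lemma 3 on fixed compact parts of their domains.

Represent the register $x$ by a deviation $\mu^{-m}\eta$ with $\eta$ close to $xr$. Initially the reference point is the known state, and $\eta=0$.

- To add $c$, move the reference point by $-\mu^{-m}cr$.
- To multiply by $a\in[1/2,2]$, apply $E_a$. This replaces $\eta$ by $a\Lambda\eta+O(\mu^{-m}|\eta|^2)$.
- To apply an induced function, use (2).

Each operation multiplies $|\eta-xr|$ by at most a constant and adds $O(4^{S'}\theta^m)$. Taking $m$ to be a large multiple of $S'$ keeps all errors below any prescribed constant. The running time is $O(mS')$, and the reading times do not depend on $w$. The vectors $z$ and the reference points stay in fixed compact sets, so the biases are bounded.

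For the output, take a block $B$ close to the ideal block with list $p,o$, and with $z_o=0$ at its last step. The function $s\mapsto B(\gamma(s))_o$ vanishes at zero and has nonzero derivative there. Append to the original program the instruction $x\leftarrow a(x-\frac12)$, for a small fixed $a$ with the sign of that derivative. After the simulation, apply $B\circ E^m$. The output has the correct sign and a constant margin. □

### C. Exponentially accurate programs of polynomial size

Call a function a *germ* if it has the form $x+O(x^2)$ and is computed near zero by a fixed program that reads no input. Germs are analytic. They are closed under composition and under the rescaling $f\mapsto\lambda^{-1}f(\lambda x)$. Their inverses need not be germs.

**Lemma 5:** For every $k\ge2$ there are germs $f_k^\pm(x)=x\pm x^k+O(x^{k+1})$.

*Proof:* By rescaling, only the sign of the coefficient matters. Take $f_2^\pm=x\pm x^2$. Their composition is $x-2x^3+O(x^4)$, which gives $f_3^-$.

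Under composition of germs, the coefficients of $x^2$ add, and so do the Schwarzians at zero. Write $h=x+px^2+O(x^3)$ and compose it with $n$ copies of $x-(p/n)x^2$. The result has no quadratic term, and its Schwarzian at zero is $\mathcal Sh(0)-6p^2/n$. For large $n$ this gives $f_3^+$.

Now let $k\ge4$ and argue by induction. For any germ $f$, cancelling coefficients one at a time gives a germ $\tilde f$ with $\tilde f\circ f=x+O(x^k)$. Work in the group of series $x+O(x^2)$ modulo $x^{k+1}$. The elements $x+cx^k$ are central, and they compose by adding $c$. The commutator of $f=f_2^+$ and $g=f_{k-1}^+$ is such an element, with $|c|=k-3$. Therefore the compositions $f^ng^n\tilde f^n\tilde g^n$ and $g^nf^n\tilde g^n\tilde f^n$ equal
$$x+\big(\pm(k-3)n^2+O(n)\big)x^k,$$
with opposite signs. Take $n$ large. □

The next lemma is the main step. We approximate enough small perturbations of the identity to *polynomial* accuracy on the whole unit disc. A fixed point argument then matches $D$ Taylor coefficients exactly, which gives *exponential* accuracy on a smaller disc.

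**Lemma 6:** There is a constant $C$ such that the following holds for all large even $D$, with $\tau=D^{-C}$. Let $f(x)=x+O(x^3)$ be analytic on the closed unit disc, with real coefficients and with $|f(x)-x|\le\tau/2$ there. Then a program of size $D^{O(1)}$ computes $f$ within $2^{-D}$ on $[-\frac12,\frac12]$.

*Proof:* Write $\tilde O(y)$ for a quantity bounded by $D^cy$, with $c$ independent of $C$. All smallness conditions below hold once $C$ is large enough.

*Step 1: small moves.* For $k\in\{2,3,5\}$ and real $t$ with $0<|t|\le3\tau$, put
$$e_{k,t}(y)=\lambda^{-1}f_k^{\operatorname{sgn}t}(\lambda y),\qquad \lambda=|t|^{1/(k-1)}.$$
For complex $|y|\le5D$, the argument $\lambda y$ is small, and
$$e_{k,t}(y)=y+ty^k+\tilde O(|t|^{5/4}).\tag{3}$$

*Step 2: a family of coordinates.* Let $\rho=1-1/D$. For $\zeta=\alpha+i\beta$ with $|\zeta|\le\rho$, set
$$Q(x)=(1-\zeta x)(1-\bar\zeta x)=(1-\alpha x)^2+\beta^2x^2,\qquad W_\zeta(x)=\frac{x}{\sqrt{Q(x)}}.$$
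Then $W_0$ is the identity and $W_\zeta'=(1-\alpha x)Q^{-3/2}$. On $|x|\le1+1/(2D)$ we have $|W_\zeta|\le4D$ and $|W_\zeta'|\ge1/(16D)$. By Cauchy's estimates and Rouché's theorem, for $|x|\le1+1/(4D)$ and $|\eta|\le D^{-6}$,
$$W_\zeta(x)+\eta=W_\zeta(x')\quad\text{for some}\quad x'=x+\frac{\eta}{W_\zeta'(x)}+\tilde O(|\eta|^2).\tag{4}$$

Direct differentiation gives
$$\frac{\partial W_\zeta}{\partial\alpha}=W_\zeta^2\quad\text{when }\beta=0,\qquad \frac{\partial W_\zeta}{\partial(\beta^2)}=-\tfrac12W_\zeta^3.$$
Suppose $\alpha\neq0$ and $\beta>0$, and let $M=\lceil\tau^{-5}\rceil$. Move the parameter from $0$ to $\alpha$ in $M$ equal steps, and then to $\zeta$ in $M$ equal steps of $\beta^2$. Accompany these steps by $e_{2,\alpha/M}$ and $e_{3,-\beta^2/(2M)}$, respectively.

By (3) and (4), a step from $\zeta'$ to $\zeta''$ carries $W_{\zeta'}(x)$ to $W_{\zeta''}(x+\tilde O(M^{-5/4}))$. The whole *outward* program thus carries $x$ to $W_\zeta(x+\tilde O(\tau^{5/4}))$. Reversing the path and the signs of the steps gives a *return* program, which carries $W_\zeta(x)$ to $x+\tilde O(\tau^{5/4})$.

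*Step 3: perturbations of the identity.* For real $|t|\le\tau$, insert between these two programs the map
$$e_{3,t+2\tau}\circ e_{3,-2\tau}\circ e_{5,-\beta^2(t+2\tau)}\circ e_{5,2\beta^2\tau}.$$
It equals $y+t(y^3-\beta^2y^5)+\tilde O(\tau^{5/4})$. The shifts by $2\tau$ keep all parameters away from zero. By (4), for $|x|\le1+1/(8D)$ the resulting program computes $x+t\,v_\zeta(x)+\tilde O(\tau^{5/4})$, where
$$v_\zeta=\frac{W_\zeta^3-\beta^2W_\zeta^5}{W_\zeta'}=\frac{x^3(1-\alpha x)}{Q(x)}=\sum_{j\ge0}\operatorname{Re}(\zeta^j)\,x^{j+3}.$$

Take $\zeta_l=\rho e^{i\omega_l}$, with $\omega_l=\pi(l+\frac12)/D$ for $0\le l<D$. Given $\mathbf t\in\mathbb R^D$ with $\|\mathbf t\|_2\le\tau$, compose the $D$ corresponding programs. A point of the unit disc moves by $\tilde O(\tau)$ in total, so all the estimates above remain applicable. Since $v_\zeta$ and $v_\zeta'$ are $\tilde O(1)$, the composition is
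$$\Phi_{\mathbf t}(x)=x+\sum_lt_l\,v_{\zeta_l}(x)+R_{\mathbf t}(x),\qquad R_{\mathbf t}=\tilde O(\tau^{5/4})\ \text{ on }|x|\le1.$$
Fix $C$ so large that $|R_{\mathbf t}|\le\tau/2$. The function $\Phi_{\mathbf t}$ is analytic in $x$ and continuous in $\mathbf t$. It is $x+O(x^3)$, because the quadratic coefficients of the outward and return programs cancel exactly.

*Step 4: exact matching.* Let $J$ extract the Taylor coefficients of degrees $3,\dots,D+2$. Then
$$J\Phi_{\mathbf t}=V\mathbf t+JR_{\mathbf t},\qquad V=(\rho^j\cos j\omega_l)_{0\le j,l<D}.$$
By the orthogonality relations of the discrete cosine transform, the rows of $V$ are orthogonal. Their norms are at least $\rho^{D-1}\sqrt{D/2}\ge1$, so $\|V^{-1}\|_2\le1$. By Parseval's identity, $Jf$ and $JR_{\mathbf t}$ have norm at most $\tau/2$.

Hence $\mathbf t\mapsto V^{-1}(Jf-JR_{\mathbf t})$ maps the ball of radius $\tau$ continuously into itself, and it has a fixed point by Brouwer's theorem. At that point, $\Phi_{\mathbf t}-f$ vanishes to order at least $D+3$ at zero and is bounded by $1$ on the unit disc. The Schwarz lemma bounds it by $2^{-D}$ on $|x|\le\frac12$.

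Finally, the program consists of $O(DM)$ rescaled copies of six fixed germs. Since $D$ is even, the real and imaginary parts of each $\zeta_l$ have absolute value at least $1/(2D)$. So every scale $\lambda$ is at least $D^{-O(1)}$, and the size is $D^{O(1)}$. □

### D. From programs to circuits

Keep $D$ and $\tau$ as in Lemma 6, and put $\epsilon=\tau/100$. Let
$$Z(x)=\tfrac1\pi\arcsin(\sin\pi x).$$
This function is 1-Lipschitz, and $Z(d+y)=(-1)^dy$ for integers $d$ and $|y|\le\frac12$.

**Lemma 7:** Programs of size $D^{O(1)}$ perform each of the following operations with error at most $2^{-D}$:

(a) $x\leftarrow Z(x)$, for $x$ within $10\epsilon$ of $\{0,\pm1,\pm2\}$;

(b) read a bit $u$ and set $x\leftarrow x+\beta u$, for $|x|\le5$ and any prescribed $|\beta|\le4$.

*Proof:* (a) Put $y=\pi x-\pi/2$. Then $1-y^2/(2\cdot4^j)$ is within $O(16^{-j})$ of $\cos(y/2^j)$. Apply $j$ times the map $s\mapsto2s^2-1$, which is 4-Lipschitz on $[-1,1]$. This gives $\cos y=\sin\pi x$ within $O(4^{-j})$. Take $j=D$. The result has absolute value below $\tau/2$, so Lemma 6, applied to $f(x)=\tau^{-1}\arcsin(\tau x)$, supplies the arcsine.

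(b) Multiply by $\lambda=4^{-D}$ and apply $\chi_u$. The register becomes
$$p_u+q_u\lambda x+O(\lambda^2),$$
with constants $p_0\ne p_1$ and $q_0,q_1\ne0$. Applying a fixed polynomial $P$ replaces $(p_u,q_u)$ by $(P(p_u),P'(p_u)q_u)$.

First move $p_0,p_1$ affinely to $1,2$, and square if $q_0=q_1$. This ensures $q_0\ne q_1$. Next apply a polynomial of degree at most two with $P(p_0)=0$, $P'(p_0)=1/q_0$ and $P'(p_1)=-1/q_1$. The new slopes are $1$ and $-1$, and the new centers are $0$ and
$$p=\tfrac12(p_1-p_0)(1/q_0-1/q_1)\ne0.$$
Finally apply $y\mapsto y-(p-\lambda\beta)y^2/p^2$. For both values of $u$, the result is $\lambda(x+\beta u)+O(\lambda^2)$. Divide by $\lambda$. □

**Proposition 2:** From any known state, $\mathcal N$ can evaluate any Boolean circuit with $n$ inputs and $s$ gates in $(n+s)^{O(1)}$ steps. The output margin and the bound on the biases depend only on $\mathcal N$.

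*Proof:* We may assume that all gates are binary NAND gates. For a gate with inputs $v,v'$, introduce first the bit $v''=(v+v')\bmod2$ and then its output $1-(v+v'-v'')/2$. This yields bits $v_1,\dots,v_S$ with $S=O(n+s)$, where the first $n$ are the inputs and $v_S$ is the answer. For $k>n$ we have $v_k=d_k\bmod2$, where
$$d_k=\lambda_{k0}+\sum_{1\le i<k}\lambda_{ki}v_i\in\{0,1,2\},\qquad\sum_{i\ge0}|\lambda_{ki}|\le3.$$
Put also $d_{S+1}=v_S$. Let $d_k^{(j)}$ be the partial sum consisting of the constant and the terms with $i\le j$.

The register will hold all unfinished sums as digits, each written twice. For $n\le j\le S$, define
$$\langle y\rangle_j=(1+\epsilon)\sum_{k=j+1}^{S+1}y_k\,\epsilon^{2(k-j-1)},\qquad X_j=\langle d^{(j)}\rangle_j.$$
If all $|y_k|\le3$, then $|\langle y\rangle_j|\le4$. Since
$$X_n=\langle\lambda_{\cdot0}\rangle_n+\sum_{i=1}^n\langle\lambda_{\cdot i}\rangle_n\,v_i,$$
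one translation and $n$ uses of Lemma 7(b) produce $X_n$.

For $n\le j<S$, put $d=d_{j+1}$, $Y=\langle d^{(j)}\rangle_{j+1}$ and $\beta=\langle\lambda_{\cdot,j+1}\rangle_{j+1}$. The passage from $X_j$ to $X_{j+1}$ is
$$d+\epsilon d+\epsilon^2Y\ \longmapsto\ Y+\beta\,(d\bmod2).\tag{5}$$
It is carried out by
$$x\leftarrow Z(x)/\epsilon-\epsilon\beta/2,\qquad\text{followed by}\qquad x\leftarrow Z(x)/\epsilon+\beta/2.$$
Indeed, the first operation gives $(-1)^d(d+\epsilon Y)-\epsilon\beta/2$, and the second gives $Y-(-1)^d\beta/2+\beta/2$. Both arguments of $Z$ lie within $6\epsilon$ of $\{0,\pm1,\pm2\}$. At the end, $X_S=(1+\epsilon)v_S$.

When Lemma 7 replaces the exact operations, the accumulated error is at most $2S\,\epsilon^{-2S}2^{-D}$. Pad the circuit so that $S$ is large, and take $D=2S^2$. Since $1/\epsilon$ is polynomial in $D$, the error is below $\epsilon$, and all arguments stay in their permitted ranges. The program has size $S^{O(1)}$, so Lemma 4 applies. □

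### E. The characterization

Propositions 1 and 2 combine into our main result.

**Theorem 2:** Let $\mathcal N$ be a frozen tanh network whose matrix $A$ is nondegenerate. The following are equivalent:

(a) $A$ is frustrated and amplifying.

(b) The languages that $\mathcal N$ decides in polynomial time are exactly those of **P/poly**.

(c) $\mathcal N$ decides every language in time $2^{O(n)}$.

(d) $\mathcal N$ decides $\{ww:w\in\{0,1\}^+\}$ within some time bound.

The equivalence also holds if evolutions are required to be rational.

*Proof:* Assume (a), and take circuits for $L$. We build the evolution in consecutive stages, one for each length. A word of length $n$ is presented during stage $n$. The input line is zero until then, so the state at the start of that stage is known, and Proposition 2 supplies its biases and timetable. By continuity, we can make these finitely many biases rational, losing at most half the margin, before building the next stage.

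If the circuits have $s(k)$ gates, then $T(n)\le\sum_{k\le n}(k+s(k))^{O(1)}$. This gives (c) and, with Proposition 1(a), also (b).

Each of (b) and (c) implies (d). The language in (d) is not unate and does not have bounded width. So (d) implies (a) by Proposition 1. □

We now return to the activation of [1]. An affine change of coordinates, which preserves $A$ and doubles $b$, turns it into $\operatorname{sat}(y)=\max(-1,\min(1,y))$.

**Theorem 3:** Let $\sigma=\operatorname{sat}$, and suppose that $b$ and all entries of $A$ are nonzero and have absolute value less than one. Then the equivalences of Theorem 2 hold. Under (a), a circuit with $n$ inputs and $s$ gates is evaluated in $O(n+s)$ steps.

*Proof:* Proposition 1 holds with the same proof. Assuming (a), we show how to perform (5) and the reading operation exactly, in $O(1)$ steps each and with a constant $\epsilon$.

Bounded biases now silence neurons exactly, and neurons with $z_i=0$ are linear near zero. Represent the bounded register $x$ by the deviation $\rho x$ of one neuron, with a known scale $\rho\ne0$. One step moves it to any other neuron. Lemma 1(a) lets us increase $|\rho|$, and a self-connection lets us decrease it. An affine instruction changes only $\rho$ and the reference point. If its multiplier is bounded above and away from zero in absolute value, $O(1)$ steps return $|\rho|$ to a fixed range of sufficiently small values.

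In a diamond, choose $z_k,z_{k'}\in\{\pm1\}$ so that one intermediate neuron transmits only negative deviations and the other only positive ones. Their roles can be exchanged. Up to affine maps, this gives the folds
$$x\mapsto\begin{cases}x,&x\le c,\\c-\nu(x-c),&x\ge c,\end{cases}$$
for $\nu\in\{\nu_0,1/\nu_0\}$, where $\nu_0=|a_{jk'}a_{k'i}|/|a_{jk}a_{ki}|$.

Let $T_{p,\eta}$ be the fold with $\nu=\nu_0$ that sends $p$ to $p-\frac12$, followed by the fold with $\nu=1/\nu_0$ that sends $p-\frac12$ to $p-1+\eta$. For a small constant $\epsilon_0$ and $|y|,|\eta|\le\epsilon_0$,
$$T_{p,\eta}(p+y)=p-1+y+\eta,\qquad T_{p,\eta}(x)=x\ \text{ for }x\le p-1+\epsilon_0.$$
Take $\epsilon=\epsilon_0/100$. Applying $T_{2,-\epsilon\beta}$, then $T_{1,\epsilon\beta}$, and dividing by $\epsilon$ sends $d+\epsilon y$ to $y+\beta(d\bmod2)$, for $d\in\{0,1,2\}$ and $|y|,|\beta|\le4$. Doing this twice, first with $\beta=0$, performs (5).

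To read a bit, move the register to $\iota$ as the bit arrives. Since $|b|<1$, the neuron stays in its linear range. Its deviation is $b(u+\epsilon'x)$, where $\epsilon'$ is known, is bounded away from zero, and satisfies $|\epsilon'|\le\epsilon$. Restore the scale, apply $T_{1,\epsilon'\beta}$, and divide by $\epsilon'$. This gives $x+\beta u$.

For the output, subtract $\frac12$ and move the register to $o$. On the way, pass through whichever side of the diamond makes the final scale positive. The rest of the proof is that of Theorem 2. □

Finally, consider the standard random network, with $A=gG$ for a matrix $G$ of independent centered Gaussian entries of variance $1/N$. Its resting state loses stability at $g=1$ in the limit of large $N$, the "edge of chaos" [7].

**Theorem 4:** Fix $g>0$ and $0<|b|<1$, and let $\sigma$ be tanh or sat. With probability tending to one as $N\to\infty$:

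(a) if $g<1/2$, every language that $\mathcal N$ decides has bounded width;

(b) if $g\ge0.99$, then $\mathcal N$ decides exactly **P/poly** in polynomial time, and every language in exponential time.

*Proof:* We have $\|G\|_2\to2$ in probability [19]. For $g<1/2$ the gain products are therefore bounded, which gives (a).

The matrix is almost surely nondegenerate, and its largest entry tends to zero in probability. It is frustrated with probability at least $1-2^{1-N}$, since $a_{11}^2>0$ and the products $a_{1k}a_{k1}$, $k\ge2$, have independent fair signs. It remains to prove that it is amplifying when $g\ge0.99$.

Let $M=G^{48}$. The squared singular values of $G^k$ have limiting moments $\frac1{kp+1}\binom{kp+p}{p}$ [20]. Together with Gaussian concentration, this gives, in probability,
$$\tfrac1N\operatorname{tr}MM^{\mathsf T}\to1,\qquad\tfrac1N\operatorname{tr}(M^{\mathsf T}M)^2\to49.$$
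Both matrices have bounded norm with high probability, and their laws are invariant under orthogonal conjugation. By concentration on the sphere and a union bound, their diagonal entries converge uniformly to the same limits. Thus the largest row norm $R$ of $M$ tends to $1$, and the smallest row norm $\kappa$ of $M^{\mathsf T}M$ tends to $7$.

Grothendieck's inequality, whose real constant is less than $2$ [21], gives the following for every real matrix $B$ and all vectors $p_j,q_i$ of Euclidean norm at most one:
$$\max_{s\in\{\pm1\}^N}\|Bs\|_1\ge\tfrac12\sum_{j,i}B_{ji}\langle p_j,q_i\rangle.$$
Given $y\in\mathbb R^N$, take $B_{ji}=M_{ji}|y_i|$. Let $p_j$ be row $j$ of $M$ divided by $R$, and let $q_i$ be the normalized row $i$ of $M^{\mathsf T}M$. We obtain a sign vector $s$ with
$$\|M\operatorname{diag}(s)\,y\|_1\ge\frac{\kappa}{2R}\|y\|_1.$$
The matrix $\operatorname{diag}(s)$ is a difference of two diagonal $0/1$ matrices. One of them, $\Delta$, therefore satisfies
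$$\|A^{48}\Delta y\|_1\ge g^{48}\frac{\kappa}{4R}\|y\|_1.$$
Since $0.99^{48}\cdot\frac74>1.08$, the factor exceeds one with high probability. The inequality holds for every $y$, so iterating it produces unbounded gain products. Theorems 2 and 3 now give (b). □

## V. Conclusion

The power of evolving networks found in [1] does not require a designed architecture. For almost every frozen tanh network, it is present exactly when the network has two opposing paths and can amplify small differences. There is no intermediate level in this respect: a network that can compare two strings at all can evaluate every circuit with polynomial overhead. Both conditions are open, so the power survives small changes in the weights, provided the evolution is chosen anew.

The result has the idealizations usual in this subject. The evolution never sees the input, but it is chosen with knowledge of the weights, and states and biases have unbounded precision. We make no claim about noise or about learning the evolution. As in [1], non-recursive behavior requires non-recursive information, which here enters through the evolution and its timetable.

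Three questions remain open. Does Theorem 2 hold when the bits arrive at consecutive time steps? Which frozen networks become universal when only one bias evolves? And where, between $1/2$ and $0.99$, does the transition for Gaussian networks lie?
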